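# Gap-Aware Preemptive Scheduling for LLM Serving: What One Bit of Length Information Is Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

LLM schedulers often see only a coarse label of each request's output length. We determine what such a label is worth for mean latency under a Key-Value (KV) cache constraint and arbitrary arrivals. We assume that labels are correct, that requests can be paused at no cost, and that the scheduler has room for one more maximum-length request than the hindsight optimum. For every predictor, the best competitive ratio, up to an additive term in mean latency that depends on the length limit $T$, is **exactly** a geometric quantity $\kappa$ that we call the *gap ratio*. A short/long bit cannot achieve a ratio below order $T^{2/3}$. A different bit, the parity of the rounded logarithm of the request's memory–time volume, achieves **5**, and no fixed one-bit classifier does better as $T\to\infty$. Without the additive term, this bit gives ratio $O(\sqrt{1+\sigma})$, where $\sigma$ is the number of prompt tokens per output token. That order is optimal even with exact lengths. For classical preemptive flow time on one machine, with no additive term or extra resources, the optimal ratio is $(1+o(1))\kappa$ as $\kappa\to\infty$, and one bit per job yields a deterministic 29-competitive algorithm for sizes at least 1.

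## 1 Introduction

An LLM request occupies more KV cache with every token it generates, and its final length is unknown on arrival. Serving systems therefore order requests using length predictions, which are often just class labels [1, 2]. This raises a basic design question: what must a label say for latency to be near optimal?

Kong, Qi, Ye and Zhou [3] showed that memory–time *volume* is a good priority. With exact lengths, their Smallest Volume First (SVF) rule is a constant-factor approximation for a burst of requests that are small relative to memory. They also proposed that one bit per request should suffice, and supported this experimentally. Their worst-case guarantee for that bit, however, is $O(T)$, where $T$ is the maximum sequence length. To our knowledge, no constant ratio under adversarial arrivals was known from a fixed number of bits per job, even on a single machine. *Appendix A reviews related work.*

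The obstacle is the choice of bit. A short/long bit tries to approximate the volume, and two classes cannot approximate a wide range. A scheduler that can pause requests learns the scale of a volume anyway, by running the request. What it cannot learn by itself is whether a request is *about to finish*. A label supplies this knowledge when it rules out whole ranges of volumes, because a request that enters such a *gap* must cross all of it.

We show that these gaps determine the value of a label exactly. Our model differs from that of [3] by allowing arbitrary arrivals and free pausing, and by giving the scheduler $T$ more tokens of memory than the optimum. Labels are assumed correct. There are three contributions.

- **An Exact Law for Every Predictor.** The optimal asymptotic competitive ratio equals the gap ratio $\kappa$ (Theorem 3.2). As $T\to\infty$, the best fixed classifier with $K$ labels has ratio $1+K^{K/(K-1)}/(K-1)$, which is 5 for one bit (Theorem 3.3). The threshold bit of [3] has ratio $\Theta(T)$, the same order as having no label.

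- **One Bit Matches Exact Lengths up to a Constant.** A greedy rule using the parity bit is $O(\sqrt{1+\sigma})$-competitive, with no additive term and no other dependence on $T$ (Theorem 3.4). No online scheduler achieves a better order in $\sigma$, even with exact lengths (Proposition 3.5).

- **Consequences for Classical Scheduling.** On one preemptive machine, without extra resources, the optimal ratio is $(1+o(1))\kappa$, and one bit gives ratio 29 for sizes at least 1 (Theorem 3.6). For size predictions with known distortion $\mu$, this sharpens the $O(\mu)$ bound of [4] to the asymptotically exact $(1+o(1))\mu$.

## 2 Method

### 2.1 Preliminaries

**Volume.** Request $i$ has prompt length $s_i\ge1$ and output length $o_i\ge1$, with $s_i+o_i\le T$. After $u$ output tokens, its next token needs $s_i+u+1$ units of cache. We call this its *footprint*. The first $u$ footprints sum to $V_{s_i}(u)$, where

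$$V_s(u)=su+\frac{u(u+1)}2 .$$

The request's *volume* is $v_i=V_{s_i}(o_i)\in[2,T^2]$. After $u$ tokens it has *received* volume $e_i=V_{s_i}(u)$.

**Predictors.** A *predictor* is a family $\mathcal F$ of pairs $(s,A)$, where $A$ is a nonempty subset of $\{V_s(1),\dots,V_s(T-s)\}$. Each request arrives with a pair $(s_i,A_i)\in\mathcal F$ such that $v_i\in A_i$. This covers exact lengths, prediction intervals and the absence of predictions. A *$K$-label classifier* is a fixed function of $(s,o)$ with at most $K$ values. Its set $A_i$ consists of the volumes consistent with the request's prompt length and label.

### 2.2 Algorithms

Both algorithms give each request a *key* that never decreases. In every step they sort the present requests by increasing key. Ties are broken by the time at which the key took its current value, earliest first, and then by index. They run the longest prefix whose footprints fit in memory. True output lengths are never consulted, even for admission.

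**Gap-SVF.** An unfinished request that has received $e$ has remaining volume at least

$$r_i(e)=\inf\{x\in A_i:x>e\}-e .$$

Its key $\lambda_i$ is the largest value of $r_i$ that it has had so far.

**Parity-SVF.** The label of request $i$ is the bit

$$\chi_i=\lceil\log_2 v_i\rceil \bmod 2 .$$

After $u$ tokens, its key, or *level*, is the least integer $k\equiv\chi_i\pmod 2$ with $2^k\ge V_{s_i}(u+1)$. This is SVF applied to the smallest volume class that is still possible.

For example, $\chi_i=0$ means that $v_i\in(2,4]\cup(8,16]\cup(32,64]\cup\cdots$. A request with this label that outgrows volume 16 is known to need more than 32.

## 3 Theoretical Guarantees

### 3.1 Problem Formulation

We use the discrete-time memory model of [5, 3], with pausing as in [6]. There are $n$ requests with arbitrary integer arrival times $a_i\ge0$. In each step the scheduler chooses a batch of present requests with total footprint at most $M$, and each of them generates one token. A completion is observed when it happens. If $N(t)$ requests are present in step $t$, the total end-to-end latency is

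$$\mathrm{TEL}=\sum_t N(t).$$

Assume $M\ge2T$, and put $\alpha=T/M$ and $M'=M-T=(1-\alpha)M$. Let $\mathrm{OPT}$ be the least total latency achievable in hindsight with memory $M'$.

The *asymptotic ratio* $\mathrm{AR}(\mathcal F)$ is the infimum of all $c$ for which some online scheduler, possibly randomized, satisfies

$$\mathbb E[\mathrm{TEL}]\le c\cdot\mathrm{OPT}+Cn$$

for every $M\ge 2T$ and every instance consistent with $\mathcal F$. The constant $C$ may depend on $T$, $\mathcal F$ and $c$, but not on $M$ or the instance. Thus $\mathrm{AR}$ is the factor lost in mean latency when queues are long.

**Key Abstractions.** First, a paused request keeps its progress and uses no GPU memory. This idealizes swapping, and Corollary 3.2.2 shows that some pausing is necessary. Second, the $T$ spare tokens absorb packing loss. They are a vanishing fraction of memory in the high-concurrency regime $\alpha\to0$. Third, we measure what a correct label is worth, and not how hard it is to learn.

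### 3.2 The Gap Ratio

For $A\subseteq(0,\infty)$, let $g_A(x)$ be the length of the longest open subinterval of $(0,x)$ that misses $A$. Define

$$\kappa(A)=\sup_{0<x\le\sup A}\frac{x}{g_A(x)},\qquad \kappa(\mathcal F)=\sup_{(s,A)\in\mathcal F}\kappa(A).$$

The optimum can leave one large request untouched, and so hold backlog $x$ at the cost of one waiting request. An online scheduler may be unable to identify that request. It can certify only $g_A(x)$ of backlog per request, so it may need $x/g_A(x)$ waiting requests to hold the same backlog.

The definition immediately gives

$$A\subseteq A'\ \Rightarrow\ \kappa(A)\le\kappa(A'),\qquad 1\le\kappa(A)\le\min\Big\{|A|,\frac{\sup A}{\inf A}\Big\}. \tag{1}$$

### 3.3 Worst-Case Bounds under Arbitrary Arrivals

We begin with a lower bound on all schedulers, proved in Appendix C.1.

**Proposition 3.1 (Lower Bound).** *Every predictor has $\mathrm{AR}(\mathcal F)\ge\kappa(\mathcal F)$. For schedulers that never pause a request, the asymptotic ratio is at least $\max A/\min A$ for every $(s,A)\in\mathcal F$.*

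A deterministic greedy rule attains the first bound.

**Theorem 3.2 (Exact Value of a Predictor).** *For every predictor and every instance consistent with it,*

$$\mathrm{TEL}(\text{Gap-SVF})\le\kappa(\mathcal F)\cdot\mathrm{OPT}+5T^4n .$$

*Hence $\mathrm{AR}(\mathcal F)=\kappa(\mathcal F)$.*

**Corollary 3.2.1 (Threshold bits).** *With no label, $\mathrm{AR}=\Theta(T)$. With the bit $\mathbf 1[o>\sqrt T]$ of [3], it is still $\Theta(T)$. The best threshold gives $\Theta(T^{2/3})$.*

**Corollary 3.2.2 (Pausing is necessary).** *Without pausing, every one-bit classifier has asymptotic ratio $\Omega(T)$.*

*Proof Sketch of Theorem 3.2.* Call a request *fresh* if it has not been served since its key took its current value. A fresh request has at least its key left to process. For each key threshold, go back to the last step in which no request below the threshold waited. Volume conservation from that step shows that, up to a bounded error, the backlog of fresh requests the optimum has finished is covered by work we spent on requests it has not finished. Integrating over thresholds charges at most $\kappa$ fresh requests to each request of the latter kind. Appendices C.2 and C.3 give the complete proofs. ∎

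Choosing a classifier is now a geometric problem, which we solve in Appendix C.4.

**Theorem 3.3 (Best $K$-Label Classifier).** *Let $K\ge2$, $b=K^{1/(K-1)}$ and*

$$\kappa_K=1+\frac{K^{K/(K-1)}}{K-1}.$$

*The classifier $\lceil\log_b v\rceil\bmod K$ has $\mathrm{AR}\le\kappa_K$ for every $T$. For every $c<\kappa_K$ and all sufficiently large $T$, every $K$-label classifier has $\mathrm{AR}>c$.*

**Table 1.** Optimal asymptotic ratios. The entries for the best 1, 2 and 4 bits are limits as $T\to\infty$.

| Information | None | Threshold $\sqrt T$ | Best threshold | Best 1 bit | Best 2 bits | Best 4 bits | Exact |
|---|---|---|---|---|---|---|---|
| AR | $\Theta(T)$ | $\Theta(T)$ | $\Theta(T^{2/3})$ | **5** | 3.12 | 2.28 | 1 |

The additive term in Theorem 3.2 is large. For the parity bit it can be replaced by a term that depends only on the requests actually served. Let $\sigma=\sum_i s_i/\sum_i o_i$.

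**Theorem 3.4 (Worst-Case Bound of Parity-SVF).** *On every instance,*

$$\mathrm{TEL}(\text{Parity-SVF})\le5\,\mathrm{OPT}+\frac{248}{1-\alpha}\sum_i\sqrt{v_i}\le\Big(5+\frac{248\sqrt{1+\sigma}}{1-\alpha}\Big)\mathrm{OPT}.$$

*Proof Sketch.* The proof uses the growth of the cache twice. A request at level $k$ has footprint $\Omega(2^{k/2})$, so few such requests run together. It also leaves level $k$ within $O(2^{k/2})$ tokens, so little capacity is lost while it does so. The error in the number of waiting requests at level $k$ is therefore $O(M2^{-k/2})$, which is summable over levels. See Appendix C.5. ∎

**Proposition 3.5 (Exact Lengths Do No Better).** *For every $\bar\sigma\ge15$ and every randomized online scheduler that sees exact output lengths, there are $T$, $M$ and an instance with $\sigma\le\bar\sigma$ on which $\mathbb E[\mathrm{TEL}]=\Omega(\sqrt{\bar\sigma})\cdot\mathrm{OPT}$.*

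The proof is in Appendix C.6.

**Remark (Wrong bits).** The proof of Theorem 3.4 uses the correctness of a bit only to bound the remaining volume of that same request. If any number of bits are wrong, the bound still holds for the total latency of the correctly labeled requests.

**Remark (Stochastic arrivals).** Theorem 3.4 holds on every sample path. For identically distributed requests and any arrival process, it gives

$$\frac{\mathbb E[\mathrm{TEL}]}{\mathbb E[\mathrm{OPT}]}\le5+\frac{248}{1-\alpha}\sqrt{1+\frac{\mathbb E[s]}{\mathbb E[o]}}$$

at every load. The Poisson bounds in [3] diverge when the offered volume per step reaches $(1-\alpha)M/2$, although they require neither pausing nor spare memory.

### 3.4 The Single-Machine Relaxation

If volume can be delivered at a fixed total rate to any one request, we obtain the classical problem of preemptive total flow time on one machine. Here neither spare capacity nor an additive term is needed. Each job arrives at a real time with a set $A_i\in\mathcal F$ that contains its size. Now $\mathcal F$ is any family of nonempty subsets of $[1,\infty)$, and $\kappa=\sup_{A\in\mathcal F}\kappa(A)$.

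**Theorem 3.6 (One Machine).**

1. *Every randomized online algorithm has competitive ratio at least $\kappa$.*
2. *If $\kappa<\infty$, a deterministic algorithm that knows $\kappa$ has ratio $\kappa+O((\kappa\log2\kappa)^{2/3})$.*
3. *Given only the bit $\lceil\log_2v_i\rceil\bmod2$ of each job, a deterministic algorithm is 29-competitive.*

*The upper bounds also hold for the number of unfinished jobs at every time.*

Thus a predictor permits a constant ratio if and only if its gap ratio is finite. With no bit, the ratio is $\Omega(n^{1/3})$ for deterministic algorithms and $\Omega(\log n)$ for randomized ones [7].

*Proof Sketch.* The greedy rule can leave a nearly finished job at every scale. Following [4], we keep started jobs on a stack and limit its depth. Our limit is $D$ entries for each *level* that contains a fresh job. The limit sometimes delays a small job, but only when a range of at least $D$ levels above that job contains no other fresh job. This empty range lets us absorb the delay at a relative cost exponentially small in $D$. See Appendices B and D. ∎

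## 4 Conclusion

With free pausing and one request of spare memory, the worst-case asymptotic value of a correct length label is its gap ratio. In this model one bit is enough, as Kong et al. suggested, provided that its two classes alternate across scales. Our constants 248 and 29 are not optimized, and we report no experiments. Predicting the parity bit may be as hard as predicting the scale of the volume. The main open directions are to charge for swapping and to train predictors that rule out ranges of lengths reliably.

## A Related Works

**Memory-constrained LLM scheduling.** The model is due to Jaillet et al. [5]. For bursts with exact lengths, constant factors were obtained in [8, 3]. Bao [6] lowered the asymptotic factor of SVF to 2 and gave an asymptotically optimal clairvoyant scheduler for burst and Poisson arrivals. Prediction intervals were studied in [9], and constant ratios without predictions were obtained using restarts in [10, 11]. These three papers concern bursts. For adversarial arrivals without preemption or extra memory, deterministic ratios grow polynomially with $n$ [5, 12].

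**Flow time with partial information.** On one machine, knowing $\lfloor\log_2v_i\rfloor$ permits a constant ratio [13]. For predictions with distortion $\mu$, successive bounds were $O(\mu^2)$ [14], $O(\mu\log\mu)$ [15] and the order-optimal $O(\mu)$ [4]. Other models reveal sizes, estimates or operations during processing [16, 17, 18]. All of them communicate magnitudes, which takes more bits as the range of sizes grows. One-bit predictions have been analyzed in stochastic queues [19, 20], whereas our arrivals and sizes are adversarial.

**Borrowed ideas.** Comparing volumes level by level, and counting jobs with large remaining size, go back to [21, 22, 13]. Prioritizing by a lower bound on remaining work appears in [16], and a running maximum of revealed classes appears in [18]. The balanced stack comes from [4] and was combined with rising classes in [17, 18]. Those analyses may also adapt to give $O(\kappa)$ on one machine. Our level-counting rule and its analysis give the leading constant 1. Lower bounds formed from a burst followed by a stream come from [7], and staggered pipelines from [10]. The constant $\kappa_K-1$ also occurs in contract scheduling [23].

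## B Pseudocode of the Single-Machine Algorithm

Each job has an integer level that rises finitely often as the job is served. Appendix D.2 specifies the levels. A *stage* is the part of a job that is served at one level. For a set of jobs $Q$, let $\mathrm{occ}(Q)$ be its number of distinct levels.

**Algorithm 1 (Stacked SVF, with integer parameter $D\ge2$).** Maintain a set $Q$ of fresh jobs and a stack $S$. At each *event*, meaning a time at which jobs arrive or a stage ends, do the following.

1. If the top job's stage has ended, pop it. If it is unfinished, put it in $Q$ at its new level.
2. Put all new arrivals in $Q$.
3. If $Q\ne\emptyset$, take a job $f\in Q$ of least level. Move it to the top of $S$ if both of these conditions hold:
   - $S$ is empty, or $f$ has strictly lower level than the top job;
   - $|S|<D\,(1+\mathrm{occ}(Q\setminus\{f\}))$.

Between events, serve the top job. The machine never idles while a job is present.

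## C Detailed Proofs for the Memory-Constrained Model

At time $t$, quantities are measured at the start of step $t$, after its arrivals. We write $O=O(t)$ for the requests present in a fixed optimal schedule with memory $M'$, so that $\mathrm{OPT}=\sum_t|O(t)|$. The received volume $e_i$ always refers to the online scheduler.

### C.1 Proof of Proposition 3.1

Fix $(s,A)\in\mathcal F$ and $x\in[\min A,\max A]$, and put $g=g_A(x)$. Smaller values of $x$ give the same ratio as $x=\min A$. Let $y_1<\dots<y_m$ be the elements of $A$ up to and including the first one that is at least $x$. With $y_0=0$,

$$\min(y_j,x)-y_{j-1}\le g\qquad(1\le j\le m). \tag{2}$$

**Step 1: The instance.** Fix $\eta\in(0,1)$. Let $v$ take values in $\{y_1,\dots,y_m\}$ with $\Pr[v\ge y_j]=\eta^{j-1}$. Call the value $y_m$ *heavy*. Put $\pi=\eta^{m-1}$ and $\bar v=\mathbb E[v\mathbf 1_{v<y_m}]$, so that $\mathbb E[\min(v,x)]=\bar v+\pi x$.

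At time 0, release $BM$ requests with independent volumes distributed as $v$. Let $t_0=\lceil B\bar v\rceil+m(T+2)$. In each of the $B^2$ steps starting at $t_0$, release $\lfloor M'/y_1\rfloor$ requests of volume $y_1$. All requests carry $(s,A)$, and $n=O(B^2M)$. We take $M$ large in terms of the integer $B$. Hidden constants depend on neither.

**Step 2: The optimum.** Starting at most $\lfloor M'/y\rfloor$ requests of volume $y$ in each step, and never pausing them, uses at most $M'$ memory. This is because the footprints of one request sum to $y$.

Serve the non-heavy burst requests in this way, one volume at a time, allowing $T$ steps for each group to drain. By the law of large numbers, this finishes by $t_0$ with probability tending to 1 as $M\to\infty$. Then serve the stream on arrival, and finally serve the heavy burst requests in $O(B)$ further steps. On the exceptional event, serving everything after the last arrival costs $O(B^4M)$. Hence, for large $M$,

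$$\mathbb E[\mathrm{OPT}]\le M\big(\pi B^3+O(B^2)\big).$$

**Step 3: The scheduler.** Let $W(t)=\sum_{a_i\le t}(\min(v_i,x)-e_i)^+$. At most $M$ volume is served per step. So, during the stream,

$$\mathbb E[W(t)]\ge BM(\bar v+\pi x)+(t-t_0)(M'-y_1)-Mt\ge M\big(B\pi x-O(1)\big).$$

Condition on the scheduler's random bits and its observations so far. These observations constrain each volume separately. An unfinished burst request is therefore distributed as $v$ given $v>e_i$.

If $y_{j-1}\le e_i<y_j$, its volume is $y_j$ with probability at least $1-\eta$. By (2), its expected contribution to $W(t)$ is at most $g+\eta x$. A stream request contributes at most $y_1\le g$. Thus $\mathbb E[N(t)]\ge\mathbb E[W(t)]/(g+\eta x)$, and

$$\mathbb E[\mathrm{TEL}]\ge\frac{M(\pi xB^3-O(B^2))}{g+\eta x}.$$

Average any guarantee $c\cdot\mathrm{OPT}+Cn$ over this instance. Letting $B\to\infty$ and then $\eta\to0$ gives $c\ge x/g$.

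**Step 4: No pausing.** Suppose $|A|\ge2$, since otherwise the claim follows from the above. Use the same instance with $m=2$, $y_1=\min A$ and $y_2=x=\max A$. Requests that are started but unfinished were all in the previous batch, so they contribute at most $MT^2$ to $W(t)$. Each unstarted request contributes at most $y_1+\eta x$ in conditional expectation. The same limits give $c\ge x/y_1$. ∎

### C.2 Proof of Theorem 3.2

The following lemma applies to both algorithms of Section 2.2. A step is *$z$-saturated* if some present request of key at most $z$ is left out of the batch. Otherwise it is *$z$-open*. A present request is *fresh* if it has not been served at its current key.

**Lemma C.1.** *(a) In a $z$-saturated step, the batch contains only keys at most $z$ and has total footprint greater than $M'$. (b) At any time, the present non-fresh requests with a given key have all been in one common batch while holding that key.*

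*Proof.* For (a), the batch is a prefix, and the first omitted request has footprint at most $T$. For (b), take the last of these requests in the tie-breaking order. When it was first served at this key, the others already held the key and preceded it, so they were served too. ∎

Fix a time $t$ and write $\kappa=\kappa(\mathcal F)$. For a request that has been served, let $w_i$ be its key in the last step in which it was served. For other requests, set $w_i=1$.

**Step 1: One request.** We claim that

$$\frac{e_i}{w_i}+\mathbf 1[i\text{ is fresh}]\le\kappa. \tag{3}$$

This is clear if $e_i=0$. Otherwise, every maximal open subinterval of $(0,e_i)$ that misses $A_i$ starts at a point $e<e_i$ of $A_i\cup\{0\}$. The request was served when its received volume was $e$, with key at least $r_i(e)$. Hence $g_{A_i}(e_i)\le w_i$, and $e_i\le\kappa w_i$.

If the request is also fresh, its key rose with its last token. Since $r_i$ decreases along a gap, we have $e_i\in A_i$ and $r_i(e_i)>w_i$. Then $x=e_i+w_i$ satisfies $x\le\max A_i$ and $g_{A_i}(x)\le w_i$. This proves (3).

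**Step 2: Volume conservation.** For $z\ge1$, let $\tau\in[0,t]$ be least such that all steps in $[\tau,t)$ are $z$-saturated. Let $R$ be the requests arriving in $[\tau,t]$. Let $Z$ be those present in step $\tau-1$ with key at most $z$. All of $Z$ ran in that step, so $\sum_Zv_i\le MT^2$.

Keys never decrease. Therefore $R\cup Z$ contains every request served in $[\tau,t)$, and every request of key at most $z$ present at $t$. The optimum completes $R\setminus O$ within $[\tau,t)$, so Lemma C.1(a) gives

$$\sum_{R\setminus O}v_i\le M'(t-\tau)\le\sum_{R\cup Z}e_i .$$

Equivalently,

$$\sum_{(R\setminus O)\cup Z}(v_i-e_i)\le\sum_{R\cap O}e_i+\sum_Zv_i .$$

Every $i\in R$ has $w_i\le z$, and every fresh request has $v_i-e_i\ge\lambda_i$. Writing $F$ for the fresh requests outside $O$, we get

$$\sum_{i\in F:\ \lambda_i\le z}\lambda_i\le\sum_{i\in O:\ w_i\le z}e_i+MT^2 .$$

**Step 3: Counting.** Integrate against $z^{-2}\,dz$ on $[1,\infty)$. This gives $|F|\le\sum_Oe_i/w_i+MT^2$. By (3), at most $\kappa|O|+MT^2$ requests are fresh. There are at most $T^2$ key values, so Lemma C.1(b) allows at most $MT^2$ other requests. Hence

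$$N(t)\le\kappa|O(t)|+2MT^2 .$$

Use this bound in the steps in which some request waits. There are at most $nT^2/M'\le2nT^2/M$ such steps. All other steps together contribute at most $\sum_io_i\le nT$. Summing gives the stated inequality, and Proposition 3.1 gives the equality. ∎

### C.3 Proofs of Corollaries 3.2.1 and 3.2.2

For the lower bounds, take $s=1$. Consecutive volumes differ by at most $T$, and the largest is at least $T^2/2$. With no label, this and (1) give $T/2\le\kappa\le T$.

Now use an integer threshold $1\le\theta\le T-2$. The short class has gap ratio at least $V_1(\theta)/(\theta+1)\ge\theta/2$. The gaps of the long class have length at most $\max\{V_1(\theta+1),T\}\le\max\{5\theta^2,T\}$. Therefore

$$\kappa\ge\max\Big\{\frac\theta2,\ \min\Big\{\frac{T^2}{10\theta^2},\frac T2\Big\}\Big\}.$$

This is always $\Omega(T^{2/3})$, and it is $\Omega(T)$ at $\theta=\lfloor\sqrt T\rfloor$.

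Conversely, $V_s(o)/V_s(o')\le(o/o')^2$ for $o\ge o'$. So (1) gives $\kappa\le\max\{\theta,(T/\theta)^2\}$ for every $s$. Taking $\theta=\lfloor\sqrt T\rfloor$ or $\theta=\lceil T^{2/3}\rceil$ matches the lower bounds.

Finally, for $s=1$ the output lengths $1$, $\lceil\sqrt T\rceil$ and $T-1$ have volumes $2$, $\Theta(T)$ and $\Theta(T^2)$. Any one-bit classifier gives two of them the same label. The second part of Proposition 3.1 then gives $\Omega(T)$. ∎

### C.4 Proof of Theorem 3.3

By Theorem 3.2, it suffices to bound gap ratios.

**Step 1: The cyclic classifier.** Each class lies in a set $A=\bigcup_j(b^{j-1},b^j]$, where $j$ ranges over one residue class of integers modulo $K$. Since $b^{K-1}=K$, the gaps of $A$ are $(b^j,Kb^j)$. For $Kb^j\le x\le Kb^{j+K}$, we have $g_A(x)\ge(K-1)b^j$ and $x\le b^{j+K}+g_A(x)$. Hence $x/g_A(x)\le1+b^K/(K-1)=\kappa_K$. Now apply (1).

**Step 2: Weights.** For the lower bound we may assume $2<c<\kappa_K$. Suppose the volumes for $s=1$ are partitioned into at most $K$ sets of gap ratio at most $c$. Put $X=V_1(T-1)$.

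Give $V_1(o)$ the weight $\ln(V_1(o)/V_1(o-1))$ for $o\ge2$, and give $V_1(1)=2$ the weight $\ln2$. The total weight is $\ln X$, and a volume $x$ has weight $O(x^{-1/2})$.

Fix one of the sets, $A$. Among the intervals between consecutive points of $A\cup\{0\}$, list those longer than all earlier ones as $(l_0,r_0),\dots,(l_J,r_J)$. Here $l_0=0$. Put $l_{J+1}=\max A$ and $u_j=\ln(l_{j+1}/r_j)\ge0$.

Since $g_A(l_{j+1})=r_j-l_j$, we have $r_j\le l_{j+1}\le c(r_j-l_j)$. It follows that $u_j\le\ln c$, and that $r_j\ge\frac c{c-1}r_{j-1}$ for $j\ge1$. Thus the points $r_j$ have total weight $O(1)$, where constants may depend on $c$ and $K$. As $A\subseteq\bigcup_j[r_j,l_{j+1}]$, the weight of $A$ is at most

$$\sum_{1\le j<J}u_j+O(1).$$

**Step 3: Each set is too light.** For $1\le j<J$, the point $x=l_{j+1}+r_j-l_j$ lies in the next listed gap and has $g_A(x)=r_j-l_j$. Hence $l_{j+1}\le(c-1)(r_j-l_j)$.

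On $\xi>1$, the function $\xi^{1/(K-1)}/(1-1/\xi)$ has minimum $\kappa_K-1$, attained at $\xi=K$. Taking $\xi=r_j/l_j$ yields

$$u_j\le\frac{\ln(r_j/l_j)}{K-1}-\gamma,\qquad\gamma=\ln\frac{\kappa_K-1}{c-1}>0 .$$

Put $\delta=\gamma/\ln c$, so that $\gamma\ge\delta u_j$. Then $(K+\delta)u_j\le\ln(l_{j+1}/l_j)$. Telescoping shows that $A$ has weight at most $\ln X/(K+\delta)+O(1)$.

Summing over the sets gives $\ln X\le\frac K{K+\delta}\ln X+O(1)$. This fails for large $T$. ∎

### C.5 Proof of Theorem 3.4

All levels are at least 1. Put $n_k=\lfloor2^{(k+1)/2}\rfloor$. We use three properties.

- **(P1)** *A fresh request at level $k$ has remaining volume greater than $2^{k-2}$.* The integer $\lceil\log_2v_i\rceil$ is a candidate in the definition of the level, so it is at least $k$ and $v_i>2^{k-1}$. Any earlier token was generated at level at most $k-2$, so $e_i\le2^{k-2}$.
- **(P2)** *A request receives at most $2^k$ volume at levels up to $k$. After $n_k$ tokens it is finished or above level $k$.* At such levels, $(u+1)^2/2<V_s(u+1)\le2^k$.
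- **(P3)** *A batch contains at most $2M2^{-k/2}$ requests at level $k$.* At that level, $2^{k-2}<V_s(u+1)\le(s+u+1)^2$.

**Lemma C.2.** *For every time $t$ and level $k\ge1$ there is an integer $\tau\le t$ with the following properties. Let $R$ be the requests arriving in $[\tau,t]$, and let $x_i$ be the volume that $i$ has received at levels up to $k$. Then $R$ contains every present request of level at most $k$, and*

$$\sum_Rx_i\ge M'(t-\tau)-12M2^{k/2},\qquad\sum_R(e_i-x_i)\le5M2^{k/2}.$$

*Proof.* Regard negative steps as empty and open. Put $\tau_{k+1}=t$. For $j=k,\dots,1$, let $\tau_j$ be the $n_j$-th $j$-open step before $\tau_{j+1}$, counting backward. Put $\tau=\tau_1$, and call a request *old* if it arrived before $\tau$.

An old request present at $\tau_{j+1}$ with level at most $j$ would have been served in all $n_j$ of the $j$-open steps of $[\tau_j,\tau_{j+1})$. This contradicts (P2). So old requests have level at least $j$ from time $\tau_j$ on, for each $j\le k+1$. The case $j=k+1$ is the first claim.

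Each $j$-saturated step of $[\tau_j,\tau_{j+1})$ serves more than $M'$ volume at levels up to $j$. An old request served in such a step has level exactly $j$. It also had level $j$ in the $j$-open step $\tau_j$, so it belonged to that batch. By (P2) and (P3), old requests receive at most $2M2^{j/2}$ volume in these saturated steps. Since $\sum_{j\le k}2^{j/2}\le(2+\sqrt2)2^{k/2}$,

$$\sum_Rx_i\ge M'(t-\tau)-M\sum_{j=1}^k\big(n_j+2\cdot2^{j/2}\big)\ge M'(t-\tau)-12M2^{k/2}.$$

Levels above $k$ are served only in $k$-open steps. Such steps are $j$-open for every $j\le k$, so $[\tau,t)$ contains at most $\sum_jn_j\le5\cdot2^{k/2}$ of them. This gives the last inequality. ∎

**Step 1: Backlog at one level.** The optimum gives $\sum_{R\setminus O}v_i\le M'(t-\tau)$. By the lemma,

$$\sum_{R\setminus O}(v_i-e_i)\le\sum_{R\cap O}x_i+12M2^{k/2}\le\sum_{R\cap O}(2x_i-e_i)+17M2^{k/2}.$$

Let $\psi(z)=\max\{0,\min\{z,2-z\}\}$. Since $x_i\le\min\{e_i,2^k\}$, we have $2x_i-e_i\le2^k\psi(e_i/2^k)$.

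Let $F$ be the fresh requests outside $O$ that wait in step $t$, and let $k_i$ be the level of request $i$. By (P1),

$$\sum_{i\in F:\ k_i\le k}2^{k_i-2}\le2^k\sum_{i\in O}\psi(e_i/2^k)+17M2^{k/2}. \tag{4}$$

**Step 2: Summing over levels.** For every $e>0$, we have $\sum_{k\in\mathbb Z}\psi(e/2^k)=2$. Indeed, if $z\in(1/2,1]$ is one of the arguments, the terms up to $z$ sum to $2z$, and the next term is $2-2z$.

Suppose some request waits in step $t$, and let $\ell_t$ be the least level of a waiting request. Multiply (4) by $2^{-k}$ and sum over $k\ge\ell_t$:

$$\frac{|F|}2\le2|O|+17(2+\sqrt2)M2^{-\ell_t/2}.$$

By Lemma C.1(b) and (P3), at most $2(2+\sqrt2)M2^{-\ell_t/2}$ non-fresh requests wait. At most $|O|$ other requests wait. The number of waiting requests is therefore at most

$$5|O(t)|+123\,M2^{-\ell_t/2}. \tag{5}$$

**Step 3: Summing over time.** Step $t$ is $\ell_t$-saturated. If batch member $i$ has generated $u_i$ tokens, then $V_{s_i}(u_i+1)\le2^{\ell_t}$. Hence

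$$M'2^{-\ell_t/2}\le\sum_{i\in\text{batch}}\frac{V_{s_i}(u_i+1)-V_{s_i}(u_i)}{\sqrt{V_{s_i}(u_i+1)}}\le2\sum_{i\in\text{batch}}\Big(\sqrt{V_{s_i}(u_i+1)}-\sqrt{V_{s_i}(u_i)}\Big).$$

Over all steps, the right side sums to at most $2\sum_i\sqrt{v_i}$. By (5), the total waiting time is at most $5\,\mathrm{OPT}+\frac{246}{1-\alpha}\sum_i\sqrt{v_i}$. Adding the running times $o_i\le\sqrt{2v_i}$ proves the first inequality of the theorem. The second follows from Cauchy–Schwarz:

$$\sum_i\sqrt{v_i}\le\sum_i\sqrt{o_i(s_i+o_i)}\le\sqrt{1+\sigma}\sum_io_i\le\sqrt{1+\sigma}\,\mathrm{OPT}.\qquad∎$$

### C.6 Proof of Proposition 3.5

Let $L\ge4$ be the largest even integer with $L^2\le1+\bar\sigma$. Put $T=L^2$ and $H=L^4$, and let $M'$ be a sufficiently large multiple of $12L^2$. We use three types $(s,o)$: *long* $(1,2L)$, *small* $(1,1)$ and *wide* $(L^2-1,1)$. Each has $s\le\bar\sigma o$ and volume at most $3L^2$.

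Two instances agree before time $L$. Both release $m=M'/(6L)$ long requests at time 0, and $M'/2$ small requests in each step of $[0,L)$.

- Instance I continues the small stream until $H$. Serving the stream on arrival and the long requests afterward gives $\mathrm{OPT}=O(HM)$.
- Instance II releases nothing in $[L,2L)$, and then $M'/L^2$ wide requests in each step of $[2L,H)$. The optimum can use half its memory for the long requests and half for the small ones, finishing both by $2L$. It then serves wide requests on arrival. So $\mathrm{OPT}=O(HM/L^2)$.

Let $\mathcal E$ be the event that, by time $L$, at least $m/2$ long requests have each generated at least $L/2$ tokens. It has the same probability in both instances.

On $\mathcal E$, long requests have received at least $M'L/96$ volume. In Instance I, the backlog of small requests is then at least $M'L/96-TH$ throughout $[L,H)$. Thus $\mathrm{TEL}=\Omega(HML)$.

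Off $\mathcal E$, more than $m/2$ long requests have generated fewer than $3L/2$ tokens at time $2L$. Their remaining volume is at least $M'L/16$. In Instance II, the total backlog then falls by at most $T$ per step until $H$. So $\Omega(M/L)$ requests remain present, and $\mathrm{TEL}=\Omega(HM/L)$.

One of the two cases has probability at least $1/2$. The corresponding instance gives ratio $\Omega(L)$. ∎

## D Proofs for the Single-Machine Relaxation

The machine has unit speed.

### D.1 Lower Bound

Take $A\in\mathcal F$ and $\inf A<x<\sup A$. This loses nothing, because $x/g_A(x)$ is continuous and a ratio of 1 is trivial. Fix $\varepsilon>0$. Let $y_1<\dots<y_{m-1}$ be a finite $\varepsilon/2$-dense subset of $A\cap(0,x)$, and let $y_m\ge x$ belong to $A$. Then (2) holds with $g=g_A(x)+\varepsilon$.

Release $B$ jobs at time 0 with the size distribution of Appendix C.1. From time $t_0=B\bar v+B^{2/3}$, release a job of size $y_1$ every $y_1$ time units, for a period of length $B^2$.

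The optimum can give priority to the stream, and then to the non-heavy burst jobs. With probability $1-o(1)$ as $B\to\infty$, the latter finish by $t_0$. So its expected cost is at most $(\pi+o(1))B^3$.

During the stream, $\mathbb E[W(t)]\ge B\pi x-B^{2/3}$. Step 3 of Appendix C.1 gives an expected online cost of at least $(\pi x-o(1))B^3/(g+\eta x)$. Let $B\to\infty$, and then $\eta,\varepsilon\to0$. This proves part 1 of Theorem 3.6. ∎

### D.2 Algorithm Upper Bound

For $b>1$ and $\beta\ge1$, an assignment of levels is a *$(b,\beta)$-staging* if it has two properties.

- **(S1)** A job entering level $\ell$ has at least $b^\ell$ work left.
- **(S2)** A job has received at most $\beta b^\ell$ work in total when its stage at level $\ell$ ends.

For a general family, use the level $\lfloor\log_b\lambda_i(e)\rfloor$, where $\lambda_i(e)=\sup_{e'\le e}r_i(e')\ge1$. It rises only at the left end of a gap of length at least 1, so each job has finitely many stages. At such a point, and at $e=0$, we have $r_i(e)=\lambda_i(e)$. This gives (S1). Also $e\le\kappa g_{A_i}(e)\le\kappa\lambda_i(e)$, which gives (S2) with $\beta=b\kappa$.

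For the parity bit, use level $k-2$, where $k\ge0$ is the least integer with $k\equiv\chi_i\pmod2$ and $2^k>e_i$. As in (P1) and (P2), this is a $(2,4)$-staging.

Call the state of Algorithm 1 *blocked* if some job in $Q$ has lower level than the top of the stack.

**Lemma D.1.** *Between events, let the stack levels from bottom to top be $L_1>\dots>L_d$. Then $d\le D(1+\mathrm{occ}(Q))$. If the state is blocked, then $D$ divides $d$, and exactly one job of $Q$ has level below $L_{d-D+1}$.*

*Proof.* When entry $i$ was pushed, the rest of $Q$ occupied at least $\lceil i/D\rceil-1$ levels, all at least $L_i$. Those jobs stay in $Q$ while entry $i$ stays on the stack. Taking $i=d$ gives the first claim.

In a blocked state, the last event refused a job $f$ of level below $L_d$. Hence

$$d\ge D\big(1+\mathrm{occ}(Q\setminus\{f\})\big)\ge D\lceil d/D\rceil .$$

So $D$ divides $d$, and $Q\setminus\{f\}$ occupies exactly $d/D-1$ levels. Taking $i=d-D+1$ shows that all these levels are at least $L_{d-D+1}$. ∎

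**Lemma D.2.** *Run Algorithm 1 on a $(b,\beta)$-staging. At a time $t$ that is not an event, let $O$ be the jobs present in any other schedule. Put $\Lambda=\lceil\log_b\beta\rceil+b/(b-1)$. Then*

$$|Q|\le\big(\beta(1+b^{1-D})+3\big)|O|,\qquad\mathrm{occ}(Q)\le(2\Lambda+3)|O| .$$

*Proof.* Let $L_1>L_2>\cdots$ be the stack levels at time $t$, with $L_i=-\infty$ for $i>|S|$. Let $\ell_j$ be the level of job $j$. Let $w_j$ be the highest level at which it has been served, with $w_j=-\infty$ if it has not been served. By (S2), $e_j\le\beta b^{w_j}$. Put $F=Q\setminus O$ and

$$F(k)=\sum_{j\in F:\ \ell_j\le k}b^{\ell_j},\qquad U(k)=\sum_{j\in O:\ w_j\le k}\beta b^{w_j}.$$

**Step 1: Clean and dirty levels.** For an integer $k$, let $t_k\in[0,t]$ be least such that the machine serves levels at most $k$ throughout $(t_k,t)$. Let $R_k$ be the jobs released in $[t_k,t]$. Call $k$ *dirty* if a job of level at most $k$ is present just before $t_k$, and *clean* otherwise.

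If $k$ is dirty, the top job just before $t_k$ has level above $k$, so that state is blocked. By Lemma D.1, exactly one job $f_k$ then has level at most $k$.

During $(t_k,t)$ the machine serves only $R_k$ and, if $k$ is dirty, $f_k$. The latter receives at most $\beta b^k$ work. The other schedule completes $R_k\setminus O$ in the same interval. Together with (S1), this gives

$$\sum_{j\in F\cap R_k}b^{\ell_j}\le\sum_{j\in R_k\setminus O}(v_j-e_j)\le U(k)+\beta b^k\,\mathbf 1[k\text{ is dirty}]. \tag{6}$$

For clean $k$, every present job of level at most $k$ is in $R_k$. Hence $F(k)\le U(k)$.

**Step 2: Windows.** The *depth* of a dirty level $k$ is the stack size $d$ just before $t_k$. It is a positive multiple of $D$. The bottom $d-1$ entries have levels at least $k+2$ and are not served again before $t$, so they are unchanged at $t$. An entry in position $d+1$ at time $t$ was pushed and served at or after $t_k$. Therefore

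$$L_{d+1}\le k\le L_{d-1}-2 . \tag{7}$$

For each depth $d$ that occurs, let $p_d$ be the least dirty level of that depth. Put

$$c_d=L_{d-1}-1,\qquad z_d=L_{d-D+1},\qquad I_d=[p_d,z_d).$$

Then $z_d-c_d\ge D-1$. By (7), all dirty levels of depth $d$ lie in $[p_d,c_d)$. Also $I_d\subseteq[L_{d+1},L_{d-D+1})$, so the windows $I_d$ are disjoint.

The level $c_d$ is clean. If it were dirty with depth $d'$, then (7) would give $L_{d'+1}<L_{d-1}<L_{d'-1}$. This forces $d'=d-1$, which is not a multiple of $D$.

**Step 3: Charging.** Call $I_d$ *charged* if some job $j_d\in O$ has $p_d<w_{j_d}\le c_d$, and fix one such job. Different windows get different jobs. If $k$ is dirty and its window is not charged, then

$$F(k)\le F(c_d)\le U(c_d)=U(k).$$

So $F(k)\le U(k)$ for every $k$ outside the charged windows.

Now let $I_d$ be charged, and write $p=p_d$. Consider a job of $F$ with level below $z_d$ that was released before $t_p$. By Lemma D.1, it is $f_p$ or it was on the stack just before $t_p$. In the second case it was the top job, since the other entries are still on the stack.

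Delete these at most two jobs from $F$ for every charged window. Call the result $F'$, and define $F'(k)$ in the same way as $F(k)$. Then $|Q\setminus F'|\le3|O|$. Applying (6) at level $p_d$ gives

$$F'(k)\le U(p_d)+\beta b^{p_d}\qquad(k\in I_d).$$

For $j\in O$, define $\phi_j(k)=\beta b^{w_j}\mathbf 1[k\ge w_j]$, with one exception: set $\phi_{j_d}(k)=\beta b^{p_d}$ for $k\in I_d$. The job $j_d$ does not contribute to $U(p_d)$. We conclude that

$$F'(k)\le\sum_{j\in O}\phi_j(k)\qquad\text{for every integer }k. \tag{8}$$

**Step 4: Counting.** Multiply (8) by $(1-1/b)b^{-k}$ and sum over $k$. The left side becomes $|F'|$. A job $j_d$ contributes at most $\beta+\beta b^{c_d-z_d}\le\beta(1+b^{1-D})$. Every other job contributes at most $\beta$. This proves the first bound.

If level $k$ contains a job of $F'$, then (8) gives $1\le\sum_{j\in O}\min\{1,b^{-k}\phi_j(k)\}$. Each $\phi_j$ is at most a sum of two functions of the form $\beta b^w\mathbf 1[k\ge w]$, and $\sum_{i\ge0}\min\{1,\beta b^{-i}\}\le\Lambda$. Summing over $k$ gives $\mathrm{occ}(F')\le2\Lambda|O|$, which proves the second bound. ∎

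### D.3 Final Competitive Ratios

Algorithm 1 never idles while a job is present. So $|O|\ge1$ whenever it has an unfinished job.

For the parity bit, take $b=2$, $\beta=4$ and $D=2$. Lemma D.2 gives $|Q|\le9|O|$, and Lemma D.1 gives $|S|\le2+2|Q|$. Hence $|Q|+|S|\le29|O|$.

For a general family and $0<\varepsilon\le1/2$, take $b=1+\varepsilon$, $\beta=b\kappa$ and $D=1+\lceil\log_b(1/\varepsilon)\rceil$. The two lemmas give

$$\frac{|Q|+|S|}{|O|}\le(1+\varepsilon)^2\kappa+3+D(2\Lambda+4)=\kappa+O\Big(\varepsilon\kappa+\frac{\log(1/\varepsilon)\log2\kappa}{\varepsilon^2}\Big).$$

Choosing $\varepsilon=\min\{1/2,(\log^2(2\kappa)/\kappa)^{1/3}\}$ gives $\kappa+O((\kappa\log2\kappa)^{2/3})$.

These bounds extend to event times by right continuity. Integrating over time proves parts 2 and 3 of Theorem 3.6. ∎
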